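# Borrow a Little From Thy Neighbor: Optimal Regional Mixing for High-Dimensional Spherical Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The regional adaptive sampler (RAPT) of Craiu, Rosenthal and Yang (2009) mixes the proposals of different regions as a protection against misplaced boundaries. We ask how much it should mix when the boundaries are exactly right. We answer this in high dimension $d$ for spherically symmetric targets whose log-radius has a positive Lipschitz density on a fixed interval, such as truncated Student distributions. The proposals are isotropic Gaussians and the regions are concentric shells that are not too thin. Up to an error which is uniform in the mixture weights, every asymptotic variance is then a diffusive term plus one explicit term for each boundary. For monotone functions of the radius we draw three conclusions. First, for a fixed exact partition the optimal borrowed weight is of order $d^{-1/2}$. With two regions, barring a tie, only one of them borrows at this order. Second, the RAPT weights converge when their running averages are given positive starting values, but for such a partition their limit loses a constant factor. Third, without mixing a fixed partition gains nothing asymptotically over random walk Metropolis, while partitions into $o(\sqrt d)$ equal shells become fully efficient at a sharp threshold of order $\sqrt{d/\log d}$ shells.

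**Keywords:** Adaptive Markov chain Monte Carlo, regional adaptation, optimal scaling, asymptotic variance, semipermeable membrane.

## 1 Introduction

The efficiency of a random walk Metropolis sampler depends on the size of its steps, and for many targets $\pi$ no single size is right everywhere. Regional samplers divide the state space into regions $\mathcal S_1,\dots,\mathcal S_m$ and tune a proposal $Q_i$ for each. In the simplest version, which we call the *hard switch*, the chain proposes from $Q_i$ whenever it is in $\mathcal S_i$ (Roberts and Rosenthal, 2009). In the RAPT algorithm of Craiu et al. (2009) it proposes from a mixture $\sum_j\lambda_j^{(i)}Q_j$, with weights learned from squared jump distances. The reason given there for the mixture is that the user's boundaries will seldom be the exact ones. If they are exact, how much should a region still borrow from its neighbors?

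The existing theory does not say. Craiu et al. (2009) and Bai et al. (2011) prove that regional adaptation is ergodic. Livingstone (2021) studies geometric ergodicity under position-dependent proposal covariances, and Maire and Vandekerkhove (2022) study state-dependent selection among kernels. Sharp tuning advice comes from the high-dimensional analysis begun by Roberts et al. (1997), which was extended to elliptical targets by Sherlock and Roberts (2009) and to local variances within Gibbs samplers by Bédard (2017). The closest work is Kamatani (2020), who shows for heavy-tailed scale mixtures of normals that, under a single proposal, the radius converges to a diffusion on the time scale $d^2$. None of these limits involves a Hastings correction at a discontinuity of the proposal. Nor would a diffusion limit alone settle our question, because the optimal weights turn out to be decided by a second-order term.

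In this paper we treat spherically symmetric targets on an annulus, with isotropic Gaussian proposals on concentric shells. Our main result expands the asymptotic variance with an error $O(md)$ that is uniform in the weights and in the function being estimated. For monotone functions of the radius it yields the optimal weights, the loss incurred by the RAPT rule, and the number of equal shells that a hard switch needs.

The expansion has the form of the law for resistances in series, familiar for birth and death chains (Doyle and Snell, 1984). The associated diffusion is a variant of the snapping out Brownian motion of Lejay (2016), which Erhard et al. (2021, 2026) obtain from lattice walks with prescribed slow bonds. Here the slow crossings are created by the Hastings ratio, and their rate has to be computed.

Section 2 describes the samplers. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 discusses what remains open.

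## 2 Regional Proposals on Concentric Shells

Consider a $d$-dimensional Student distribution. Its normalized radius $|x|/\sqrt d$ does not concentrate, and the best step size is proportional to the radius, so it is natural to cut the space into shells. Write $u(x)=\log(|x|/\sqrt d)$. We keep the compact support assumed by Craiu et al. (2009) and restrict $u$ to $[0,V]$. Given $0=b_0<\dots<b_m=V$, put

$$I_i=(b_{i-1},b_i],\qquad \mathcal S_i=\{x:u(x)\in I_i\},\qquad Q_j(x,\cdot)=N(x,\ell_j^2\mathbf I_d/d),\quad 1\le j\le J.$$

Let $\rho_j$ be the density of the step length under $Q_j$, and let $\mu_i=\sum_j\lambda^{(i)}_j\rho_j$. A proposed move of length $r$ from $x\in\mathcal S_i$ to $y\in\mathcal S_k$ is accepted with probability

$$\min\left\{1,\frac{\pi(y)\mu_k(r)}{\pi(x)\mu_i(r)}\right\}.\tag{1}$$

We denote the resulting reversible kernel by $P_\lambda$. At time $n$, RAPT uses the weights

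$$\lambda_j^{(i)}(n)=\frac{\Delta_j^{(i)}(n)}{\sum_k\Delta_k^{(i)}(n)},\tag{2}$$

where $\Delta^{(i)}_j(n)$ is the average squared jump over past uses of $Q_j$ from $\mathcal S_i$. We start each average with one fictitious observation equal to 1, since otherwise a weight can become zero and stay there.

The hard switch has $J=m$ and $\lambda_i^{(i)}=1$. Its difficulty can be seen from the identity

$$\int_0^\infty\sqrt{\rho_j\rho_k}\,\mathrm dr=\{\cosh\log(\ell_j/\ell_k)\}^{-d/2}.\tag{3}$$

In high dimension the length of a step reveals which proposal produced it, so (1) rejects nearly every crossing.

A step of length $r$ from log-radius $u$ changes $u$ by $W/d$ and multiplies $\pi$ by about $e^{-W}$, where $W$ is approximately $N(s^2/2,s^2)$ and $s=re^{-u}$. Lemma 3.1 makes this precise. Let $\eta_s$ be this normal density, and let $Z$ be standard normal with density $\varphi$. Movement inside a region and across a boundary will be measured, respectively, by

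$$D(s)=\int_0^\infty w^2e^{-w}\eta_s(w)\,\mathrm dw,\qquad G_s(a,a')=\int_0^\infty w\,\eta_s(w)\min(a,a'e^{-w})\,\mathrm dw.\tag{4}$$

One of $a,a'$ may be infinite. The function $D(s)=s^2\,\mathbf E(Z-s/2)_+^2$ is maximized at $s_*\approx1.85$, a value that also appears in Jourdain et al. (2014).

Put $D_j(u)=D(\ell_je^{-u})$, and $D_\lambda=\sum_j\lambda_j^{(i)}D_j$ on $I_i$. We call the partition *exact* if $J=m$ and $D_i>D_j$ in the interior of $I_i$ for all $j\neq i$. Each region is then precisely the set on which its own proposal moves the radius fastest.

## 3 Theoretical Results

Fix $V>0$ and $L\ge1$. Everything else may depend on $d$, subject to the following conditions.

**(A1)** The target is rotation invariant, and $u(X)$ has a density $p$ on $[0,V]$ whose logarithm is $L$-Lipschitz.

**(A2)** All $\ell_j$ lie in $[1/L,L]$, and every $I_i$ is longer than $M/\sqrt d$, where $M=M(L)$ is the constant fixed in Section 3.1.

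For the stationary chain with kernel $P_\lambda$, let $\sigma^2_\lambda(f)=\lim_n n^{-1}\mathrm{Var}\sum_{k<n}f(X_k)$, and define

$$\kappa_i=\mathbf P(X_0\in\mathcal S_i,\ X_1\in\mathcal S_{i+1}),\qquad F(t)=\mathrm{Cov}_\pi(f,1_{\{u>t\}}).$$

We begin with the expansion of the variance. Its error bound holds even when some $\kappa_i$ is exponentially small.

**Theorem 3.1.** *Assume (A1) and (A2). For all large $d$, all weights and all $f\in L^2(\pi)$,*

$$\sigma_\lambda^2(f)=2d^2\int_0^V\frac{F^2}{pD_\lambda}\,\mathrm du+2\sum_{i=1}^{m-1}\frac{F(b_i)^2}{\kappa_i}+O(md)\,\mathrm{Var}_\pi(f),\tag{5}$$

$$\kappa_i=\{1+O(1/d)\}\,\frac{p(b_i)}{d}\int_0^\infty G_{re^{-b_i}}\big(\mu_i(r),\mu_{i+1}(r)\big)\,\mathrm dr.\tag{6}$$

*The implied constants and the lower bound on $d$ depend only on $V$ and $L$.*

We next describe the motion of the log-radius, which is itself a Markov chain. Let $\mathcal L$ be the generator on $L^2(p)$ with Dirichlet form

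$$\int_0^V pD_\lambda\,(g')^2\,\mathrm du+d^2\sum_{i<m}\kappa_i\{g(b_i+)-g(b_i-)\}^2,\qquad g\in\bigoplus_iH^1(I_i).$$

It describes a diffusion reflected at $0$ and $V$, with a membrane of permeability $d^2\kappa_i/p(b_i)$ at each $b_i$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $P_\lambda$ act on functions of $u$. For each $t>0$, the operator norm of $P_\lambda^{\lfloor td^2\rfloor}-e^{t\mathcal L}$ on $L^2(p)$ tends to zero as $d\to\infty$, uniformly in $p$, the partition, the scales and the weights.*

To optimize the sampler we use two more conditions.

**(A3)** The function $f$ is a fixed bounded monotone function of $u$, not constant on $(0,V)$. Also $p=p_\infty+O(1/d)$ uniformly, for a fixed density $p_\infty$.

**(A4)** The partition and the scales do not depend on $d$, the partition is exact, and $m\ge2$.

In limiting constants, $p$ and $F$ are computed from $p_\infty$. This changes the integral in (5) by $O(1/d)$. Under (A3), $F$ has no zero in $(0,V)$. Set

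$$B_0=\sum_i\int_{I_i}\frac{F^2}{pD_i}\,\mathrm du,\qquad \gamma_{ij}=\int_{I_i}\frac{F^2(D_i-D_j)}{pD_i^2}\,\mathrm du>0\quad(j\ne i).$$

For finite numbers $a_{ij}\ge0$, $j\neq i$, and with the convention $a_{ii}=\infty$, define

$$\Psi(a)=\sum_{i}\sum_{j\ne i}\gamma_{ij}a_{ij}+\sum_{i<m}\frac{F(b_i)^2}{p(b_i)\sum_jG_{\ell_je^{-b_i}}(a_{ij},a_{i+1,j})}.$$

**Theorem 3.3.** *Assume (A1)–(A4).*

*(a) The minimum $\Psi_*$ of $\Psi$ is positive and finite, and*

$$\inf_\lambda\sigma_\lambda^2(f)=2B_0d^2+2\Psi_*d^{3/2}+o(d^{3/2}).$$

*For weights attaining this expansion, the array $(\sqrt d\,\lambda_j^{(i)})_{j\ne i}$ is bounded and all its limit points minimize $\Psi$.*

*(b) Let $m=2$, $s_j=\ell_je^{-b_1}$, and*

$$\alpha_{12}=s_2\,\mathbf E(Z+s_2/2)_+,\qquad\alpha_{21}=s_1\,\mathbf E(Z-s_1/2)_+.$$

*If $\{i,j\}=\{1,2\}$ and $\gamma_{ij}/\alpha_{ij}<\gamma_{ji}/\alpha_{ji}$, then such weights satisfy*

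$$\sqrt d\,\lambda_j^{(i)}\to\frac{|F(b_1)|}{\sqrt{p(b_1)\gamma_{ij}\alpha_{ij}}},\qquad\sqrt d\,\lambda_i^{(j)}\to0.$$

*(c) Take $\lambda^{(i)}_{i+1}=d^{-1/2}$ for $i<m$, and put all remaining weight in each $\mathcal S_i$ on $Q_i$. For every $g\in L^2(\pi)$ this choice is within $O(d^{3/2})\mathrm{Var}_\pi(g)$ of $\inf_\lambda\sigma^2_\lambda(g)$.*

We can now compare the optimal weights with those that the adaptive algorithm learns.

**Theorem 3.4.** *Assume (A1)–(A4). For each sufficiently large $d$, the weights (2) converge almost surely to a nonrandom $\lambda^*$, and the adaptive chain satisfies*

$$n^{-1/2}\sum_{k<n}\{f(X_k)-\pi f\}\Rightarrow N\big(0,\sigma^2_{\lambda^*}(f)\big).$$

*The entries of $\lambda^*$ are bounded away from zero uniformly in $d$, and $\liminf_{d}\sigma^2_{\lambda^*}(f)/\inf_\lambda\sigma^2_\lambda(f)>1$.*

Finally we consider not borrowing at all. By (5), no sampler satisfying (A2) is asymptotically better than

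$$\sigma_*^2=\frac{2d^2}{D(s_*)}\int_0^V\frac{F^2}{p}\,\mathrm du.$$

**Theorem 3.5.** *Assume (A1)–(A3), and let $\sigma^2$ be the asymptotic variance of $f$ under the hard switch.*

*(a) If the partition is fixed, then for any choice of scales $\liminf_d\sigma^2/\sigma^2_{\rm RWM}\ge1$. Here $\sigma^2_{\rm RWM}$ is the infimum of the variances of ordinary random walk Metropolis over scales in $[1/L,L]$.*

*(b) Let $b_i=iV/m$ and $\ell_i=s_*e^{b_i}$, with $2\le m=o(\sqrt d)$. If $dV^2/m^2-2\log d\to\theta\in[-\infty,\infty]$, then*

$$\frac{\sigma^2}{\sigma_*^2}\to1+\beta e^{\theta/4},\qquad\beta=\frac{D(s_*)}{\sqrt8\,s_*\varphi(0)\varphi(s_*/2)}\approx0.56.$$

Thus the efficiency in (b) passes from zero to one at $m=V\sqrt{d/(2\log d)}$.

### 3.1 Theorem Proofs

Throughout, $d$ is large. The constants $c,C>0$ depend only on $V$, $L$ and, when (A3) or (A4) is assumed, the objects fixed there. We identify radial functions with functions of $u$ and write $P=P_\lambda$. Put

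$$\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12\mathbf E\{g(X_1)-g(X_0)\}^2.$$

For a reversible chain and centered $f$ we have (Kipnis and Varadhan, 1986)

$$\sigma^2_\lambda(f)=2H(f)-\|f\|^2,\qquad H(f)=\langle f,(I-P)^{-1}f\rangle=\sup_g\{2\langle f,g\rangle-\mathcal E(g)\}.$$

By the Chernoff bounds for $\chi^2_d$, we can fix $M=M(L)\ge2L$ so that, for every scale in $[1/L,L]$, the step length falls outside $[1/M,M]$ with probability at most $\epsilon_d=(2L)^{-4d}$. The *truncated* chain rejects such steps. It is reversible and changes $u$ by at most $M/\sqrt d$, so it cannot cross two boundaries at once. Until Step 4 of the proof of Theorem 3.1, the symbols $P$, $\mathcal E$, $H$ and $\kappa_i$ refer to the truncated chain.

Let $K(u,v)$ be the stationary density of $(u(X_0),u(X_1))$ on the event that the move is accepted. It is symmetric and vanishes off $[0,V]^2$. We always write $w=d(v-u)$. For $t\in I_i$ let

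$$k_t(w)=\min(1,e^{-w})\sum_j\lambda_j^{(i)}\eta_{\ell_je^{-t}}(w).$$

Since $\eta_s(-w)=e^{-w}\eta_s(w)$, this function is even. Also $\int_0^\infty w^2k_t(w)\,\mathrm dw=D_\lambda(t)$.

**Lemma 3.1.** *Under (A1) and (A2):*

*(a) Formula (6) holds with the integral taken over $[1/M,M]$, and $\kappa_i\ge cL^{-2d}/d$.*

*(b) $K(u,v)\le Cde^{-|w|}$. If $u<b_i<v$ with $0<i<m$, then $K(u,v)\le Cd^2\kappa_ie^{-w}$.*

*(c) If $u,v$ lie in the same $I_i$ and $t$ lies between them, then $|K(u,v)-d\,p(t)k_t(w)|\le Ce^{-|w|}$.*

*Proof.* Condition on the step length $r\in[1/M,M]$. Then $s=re^{-u}$ lies in a fixed compact subset of $(0,\infty)$. Let $z/\sqrt d$ be the cosine of the angle between the step and the current point. The density of $z$ is

$$\varphi_d(z)=\varphi(0)\{1+O(1/d)\}(1-z^2/d)_+^{(d-3)/2},$$

and $e^{2w/d}=1+(2sz+s^2)/d$. So the proposed $w$ satisfies $|w|\le C\sqrt d$, and has density $\eta_{s,d}(w)=s^{-1}e^{2w/d}\varphi_d(z)$, where $z=w/s-s/2+O(w^2/d)$.

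For $|w|\le d^{1/4}$, Taylor expansion gives $\log(\eta_{s,d}/\eta_s)=O((1+w^4)/d)$. For larger $|w|$ both densities are $O(e^{-cw^2})$, because $\varphi_d(z)\le Ce^{-z^2/4}$. After decreasing $c$ we obtain

$$|\eta_{s,d}(w)-\eta_s(w)|\le Cd^{-1}e^{-cw^2},\qquad w\in\mathbf R.\tag{7}$$

Since $\pi(x)\propto e^{-d\,u(x)}p(u(x))$, for $u\in I_i$ and $v\in I_k$ we have

$$K(u,v)=d\,p(u)\int_{1/M}^M\eta_{re^{-u},d}(w)\min\Big\{\mu_i(r),\ \mu_k(r)e^{-w}\frac{p(v)}{p(u)}\Big\}\,\mathrm dr.$$

Between $u$ and $v$, both $\log p$ and $\log s$ vary by $O(|w|/d)$. The first two $s$-derivatives of $\eta_s(w)$ are $O(e^{-cw^2})$, and $\min(\mu_i,\mu_ke^{-w})\le e^{|w|}\min(\mu_i,\mu_k)$. Put $\omega_{ik}=\int_{1/M}^M\min(\mu_i,\mu_k)\,\mathrm dr$. It follows that, for any $t$ between $u$ and $v$,

$$K(u,v)=d\,p(t)\int_{1/M}^M\eta_{re^{-t}}(w)\min(\mu_i,\mu_ke^{-w})\,\mathrm dr+O(\omega_{ik}e^{-cw^2}).\tag{8}$$

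Take $t=b_i$ and integrate over $u<b_i<v$ with $w\le M\sqrt d$. The pairs with a given $w$ have measure $w\,\mathrm dw/d^2$, and the omitted Gaussian tail is $O(\omega_{i,i+1}e^{-cd})$. This gives the main term of (6) with additive error $O(\omega_{i,i+1}/d^2)$. On our range of $s$ we have $G_s(a,a')\asymp\min(a,a')$. Hence $\kappa_i\asymp\omega_{i,i+1}/d$, and the relative error is $O(1/d)$.

Every proposal density is at least $L^{-2d}$ times the one with scale $1/L$, so $\omega_{ik}\ge L^{-2d}/2$. This proves (a). Part (b) follows because (8) gives $K\le Cd\,\omega_{ik}e^{-|w|}$.

For (c), take $k=i$ in (8) and expand the $j$th term to second order about $r=\ell_j$. Under $\rho_j$, both $\mathbf E(r-\ell_j)$ and $\mathbf E(r-\ell_j)^2$ are $O(1/d)$, and truncation has an exponentially small effect. $\square$

**Lemma 3.2.** *Under (A1) and (A2):*

*(a) If $\Theta\in H^1[0,V]$ vanishes at $b_0,\dots,b_m$ and $g$ is radial, then*

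$$\Big(\int_0^V\Theta'g\Big)^2\le C\,\mathcal E(g)\int_0^V\{d^2\Theta^2+(\Theta')^2\}.$$

*(b) For radial $g$, $\iint K(u,v)\{g(u)+g(v)\}^2\ge c\|g\|^2$.*

*(c) If $g$ has mean zero on every sphere about the origin, then $\mathcal E(g)\ge c\|g\|^2/d$.*

*Proof.* By Lemma 3.1(c), $K\ge cd$ when $u,v$ lie in the same $I_i$ and $|w|\le1$. Divide each $I_i$ into cells with lengths in $[1/(4d),1/(2d)]$, and let $\bar g$ be the cellwise average of $g$. Let $t_k$ be the cell endpoints other than the $b_i$, and let $\delta_k$ be the jump of $\bar g$ at $t_k$. Jensen's inequality, on single cells and on adjacent pairs, gives

$$\int(g-\bar g)^2\le C\mathcal E(g),\qquad\sum_k\delta_k^2\le Cd\,\mathcal E(g).$$

Since $\Theta(b_i)=0$,

$$\int\Theta'g=\int\Theta'(g-\bar g)-\sum_k\Theta(t_k)\delta_k.$$

Moreover $\Theta(t_k)^2\le C\int\{d\,\Theta^2+(\Theta')^2/d\}$, the integral being over a cell adjacent to $t_k$. Cauchy–Schwarz now gives (a). Part (b) follows by summing $\iint_{A\times A}\{g(u)+g(v)\}^2\ge2|A|\int_Ag^2$ over the cells $A$.

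For (c), condition on $|X_0|$, $|X_1|$ and the angle $\vartheta$ between $X_0$ and $X_1$. The two directions are then uniform among pairs at that angle. By the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2), the corresponding averaging operator acts on spherical harmonics of degree $l$ with eigenvalue $\mathbf E(\cos\vartheta+\mathrm i\,\xi\sin\vartheta)^l$. Here $\xi$ is one coordinate of a uniform unit vector in $\mathbf R^{d-1}$.

For $l=1$ the eigenvalue has modulus $|\cos\vartheta|$. For $l\ge2$ its modulus is at most $\cos^2\vartheta+\sin^2\vartheta/(d-1)$. Both are at most $1-\frac12\sin^2\vartheta$, so

$$\mathcal E(g)\ge\tfrac14\mathbf E\big[\sin^2\vartheta\ \mathbf E\{g(X_0)^2\mid u(X_0)\}\big].$$

From every point, a move with $|w|\le1$ is made with probability at least $c$. Such a move has length of order one and changes the radius by $O(d^{-1/2})$. As the radius is of order $\sqrt d$, the law of cosines gives $\sin^2\vartheta\ge c/d$. $\square$

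*Proof of Theorem 3.1.* Let $\pi f=0$ and $\|f\|\le1$. The kernel preserves the radial functions and their orthogonal complement, and $H$ is additive over these two spaces. The nonradial part of $f$ contributes $O(d)$ by Lemma 3.2(c), and does not affect $F$. So we may assume that $f$ is radial. Then $F(t)=\int_t^Vfp$ and $|F|\le1$.

We construct an approximate solution $\psi$ of $(I-P)\psi=f$. For bounded radial $\psi$, define its flow through $t$ by

$$T_\psi(t)=\iint_{u<t<v}K(u,v)\{\psi(v)-\psi(u)\}\,\mathrm du\,\mathrm dv=\int_t^Vp\,(I-P)\psi.$$

The second equality uses the symmetry of $K$. An exact solution would have $T_\psi=F$.

*Step 1: inside the regions.* Let $h=F/(pD_\lambda)$ and $\psi_0(t)=d^2\int_0^th$. Then $|h|\le C$, and $|h'|\le C(1+|f|)$ inside each $I_i$. Let $\nu$ be the measure on $[0,V]$ with density $1+|f|$ and additional unit atoms at $b_0,\dots,b_m$. The function $\zeta(t)=\int e^{-d|t-y|/2}\nu(\mathrm dy)$ satisfies

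$$c/d\le\zeta\le C,\qquad\int_0^V(\zeta+\zeta^2)\le Cm/d.\tag{9}$$

We claim that for $t\in[0,V]$ and real $u\le t\le v$,

$$\big|K(u,v)\{\psi_0(v)-\psi_0(u)\}-d^2p(t)h(t)\,w\,k_t(w)\big|\le Cd^2we^{-w}\{\nu[u,v]+1/d\}.\tag{10}$$

If $[u,v]$ contains some $b_i$, then $\nu[u,v]\ge1$ and both terms on the left are $O(d^2we^{-w})$. Otherwise $\psi_0(v)-\psi_0(u)=d\,w\{h(t)+O(\nu[u,v])\}$, and Lemma 3.1(c) applies. This proves the claim.

Since $\nu[u,v]\le e^{w/2}\zeta(t)$, the right side of (10) is at most $Cd^2we^{-w/2}\zeta(t)$. Integrating over $u<t<v$, the main term gives $phD_\lambda=F$. Next, $T_{\psi_0}'(t)$ is the integral over $v$ with $u=t$, minus the integral over $u$ with $v=t$, and here the two main terms cancel. Therefore

$$|F-T_{\psi_0}|\le C\zeta,\qquad|T_{\psi_0}'|\le Cd\,\zeta.\tag{11}$$

At an interior boundary, the second bound in Lemma 3.1(b) also gives

$$|T_{\psi_0}(b_i)|\le Cd\,\kappa_i.\tag{12}$$

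*Step 2: the jumps.* For $0<i<m$ let $\tau_i=\kappa_i^{-1}T_{1_{(b_i,V]}}$. Then $\tau_i(b_i)=1$. For $k\neq i$ we have $\tau_i(b_k)=0$, because no move crosses two boundaries. Lemma 3.1(b) gives $\tau_i(t)+|\tau_i'(t)|/d\le Ce^{-d|t-b_i|}$. Define

$$\psi=\psi_0+\sum_{i=1}^{m-1}\frac{F(b_i)-T_{\psi_0}(b_i)}{\kappa_i}\,1_{(b_i,V]},\qquad\Theta=F-T_\psi.$$

The numerators are bounded, and they are chosen so that $\Theta$ vanishes at every $b_i$. Together with (11), this gives

$$|\Theta|\le C\zeta,\qquad|\Theta'|\le C(|f|+d\,\zeta).\tag{13}$$

*Step 3: the error.* The residual is $f_1=f-(I-P)\psi=-\Theta'/p$. Substituting $g=\psi+g_1$ in the supremum that defines $H$ yields

$$H(f)=\langle f,\psi\rangle+\langle f_1,\psi\rangle+H(f_1).$$

Integration by parts and (12) give

$$\langle f,\psi\rangle=\int F\,\mathrm d\psi=d^2\int\frac{F^2}{pD_\lambda}+\sum_{i=1}^{m-1}\frac{F(b_i)^2}{\kappa_i}+O(md).$$

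Since $\Theta$ vanishes where $\psi$ jumps, $\langle f_1,\psi\rangle=d^2\int\Theta h$, which is $O(md)$ by (9) and (13). By Lemma 3.2(a) and the same bounds,

$$0\le H(f_1)\le C\int\{d^2\Theta^2+(\Theta')^2\}\le Cmd.$$

This proves (5) for the truncated chain.

*Step 4: removing the truncation.* Mark truncated quantities with a tilde. On centered functions, (5) and Lemma 3.1(a) give $\|(I-\tilde P)^{-1}\|\le Cd^2L^{2d}$. The quadratic form of $\tilde P-P$ is the Dirichlet form of the deleted moves, so $0\le\tilde P-P\le2\epsilon_dI$. The resolvent identity gives

$$\|(I-P)^{-1}-(I-\tilde P)^{-1}\|\le C\epsilon_dd^4L^{4d}=o(1).$$

Similarly $0\le\kappa_i-\tilde\kappa_i\le\epsilon_d$, so $\sum_i|\kappa_i^{-1}-\tilde\kappa_i^{-1}|=o(1)$. Finally, $G_s(a,a')\le a'$, so extending the integral in (6) to $(0,\infty)$ adds at most $\epsilon_d$. Hence (5) holds for the original chain, and (6) holds for it with either range of integration. $\square$

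*Proof of Theorem 3.2.* Both operators fix constants, so we work with centered radial functions. Let $A=\{d^2(I-P)\}^{-1}$ and $A'=(-\mathcal L)^{-1}$. Maximizing separately over the derivative and the jumps of $g$ in the variational formula gives

$$\langle f,A'f\rangle=\int\frac{F^2}{pD_\lambda}+\sum_{i=1}^{m-1}\frac{F(b_i)^2}{d^2\kappa_i}.$$

By Theorem 3.1 and (A2),

$$\|(I+A)^{-1}-(I+A')^{-1}\|\le\|A-A'\|\le Cm/d\to0.$$

Now $e^{-t/x}$ is a continuous function of $1/(1+x)\in[0,1]$. Uniform polynomial approximation therefore gives $\|e^{-td^2(I-P)}-e^{t\mathcal L}\|\to0$.

Since $\langle g,(I+P)g\rangle=\frac12\mathbf E\{g(X_0)+g(X_1)\}^2$, Lemma 3.2(b) puts the radial spectrum of $P$ in $[-1+c,1]$. On this interval $y^{\lfloor td^2\rfloor}-e^{-td^2(1-y)}\to0$ uniformly, which completes the proof. $\square$

*Proof of Theorem 3.3.* For nonnegative numbers,

$$0\le\min\Big(\sum_jx_j,\sum_jy_j\Big)-\sum_j\min(x_j,y_j)\le\sum_{j\ne k}\sqrt{x_jy_k}.$$

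Apply this in (6), over $[1/M,M]$, with $x_j=\lambda^{(i)}_j\rho_j$ and $y_j=\lambda_j^{(i+1)}\rho_je^{-w}$. The scales are distinct, so the cross terms are exponentially small by (3). Also $\rho_j$ concentrates at $\ell_j$, and $|\partial_sG_s(a,a')|\le C\min(a,a')\le CG_s(a,a')$. Thus, uniformly in the weights,

$$\frac{d\,\kappa_i}{p(b_i)}=\{1+o(1)\}\sum_jG_{\ell_je^{-b_i}}\big(\lambda_j^{(i)},\lambda_j^{(i+1)}\big)+O(e^{-cd}).\tag{14}$$

Convexity of $x\mapsto1/x$ and Taylor's theorem give

$$0\le\int\frac{F^2}{pD_\lambda}-B_0-\sum_i\sum_{j\ne i}\gamma_{ij}\lambda_j^{(i)}\le C\sum_i\sum_{j\ne i}\big(\lambda_j^{(i)}\big)^2.\tag{15}$$

Write $a_{ij}=\sqrt d\,\lambda^{(i)}_j$ for $j\ne i$, and $\Psi_d=d^{-3/2}\{\sigma^2_\lambda(f)/2-B_0d^2\}$. By (5) and (15), $\Psi_d\ge\sum\gamma_{ij}a_{ij}-o(1)$ uniformly. So the array stays bounded whenever $\Psi_d$ does. If the array converges to $a$, then (5), (14), (15) and the homogeneity of $G_s$ give $\Psi_d\to\Psi(a)\in(0,\infty]$.

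The function $\Psi$ is continuous into $(0,\infty]$, tends to infinity at infinity, and is finite on positive arrays. It therefore has a positive finite minimum, and (a) follows by passing to convergent subsequences.

For $m=2$,

$$\Psi(a)=\gamma_{12}a_{12}+\gamma_{21}a_{21}+\frac{F(b_1)^2}{p(b_1)(\alpha_{12}a_{12}+\alpha_{21}a_{21})}.$$

For a given denominator, the linear part is smallest exactly when only the variable with the smaller ratio $\gamma/\alpha$ is nonzero. Minimizing over that variable gives (b).

The weights in (c) have $D_\lambda\ge(1-d^{-1/2})\max_jD_j$, and $\kappa_i\ge cd^{-3/2}$ by (14). All weights have $D_\lambda\le\max_jD_j$. So (c) follows from (5). $\square$

*Proof of Theorem 3.4.* Fix $d$, and write $\lambda_n$ for the weights at time $n$. By compactness, as in Lemma 4.1 of Craiu et al. (2009), $P_\lambda(x,\cdot)\ge\epsilon\,\pi(\cdot)$ for all $x$ and $\lambda$, with $\epsilon>0$ depending on $d$. Hence every region is visited with positive lower frequency. Compactness also makes (1) Lipschitz in $\lambda$, uniformly in $x$ and $y$.

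Let $\xi_j(x,\lambda)$ be the expected squared jump from $x$ when $Q_j$ is used. Clearly $\xi_j\le L^2$. By (7), the moves with $|w|\le1$ that stay in the current region give $\xi_j\ge c$.

Every pair $(i,j)$ is tried infinitely often. Otherwise $\Delta_j^{(i)}$ would eventually be a positive constant, its weight would stay bounded below because jumps are bounded, and the conditional Borel–Cantelli lemma would give a contradiction. By the martingale strong law, all limit points of $\Delta_j^{(i)}(n)$ lie in $[c,L^2]$. So the weights eventually lie in the set $\mathcal Y$ on which all entries are at least $c_0$, where $c_0>0$ does not depend on $d$. Each pair is then tried with positive lower frequency, and $|\lambda_{n+1}-\lambda_n|=O(1/n)$ almost surely.

We now use the Poisson equation, following Andrieu and Moulines (2006). Let $g_\lambda(x)$ be bounded and uniformly Lipschitz in $\lambda$. By the minorization and the resolvent identity, so is $\hat g_\lambda=\sum_{k\ge0}(P_\lambda^kg_\lambda-\pi g_\lambda)$. Telescoping gives, almost surely,

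$$\sum_{k<n}\{g_{\lambda_k}(X_k)-\pi g_{\lambda_k}\}=\sum_{k<n}\{\hat g_{\lambda_k}(X_{k+1})-P_{\lambda_k}\hat g_{\lambda_k}(X_k)\}+O(\log n).\tag{16}$$

The sum on the right is a martingale with bounded increments, so it is $o(n)$. Apply (16) to $\lambda_j^{(i)}1_{\mathcal S_i}$ and to $\lambda_j^{(i)}1_{\mathcal S_i}\xi_j$. These are the conditional mean increments of the denominator and numerator of $\Delta^{(i)}_j$. With $\bar\xi_{ij}(\lambda)=\mathbf E_\pi\{\xi_j(X,\lambda)\mid X\in\mathcal S_i\}$, we get

$$\Delta_j^{(i)}(n)=\frac{\sum_{k<n}\lambda_j^{(i)}(k)\,\bar\xi_{ij}(\lambda_k)}{\sum_{k<n}\lambda_j^{(i)}(k)}+o(1).\tag{17}$$

On $\mathcal Y$, each $\log\mu_i(r)$ is $C$-Lipschitz in $\lambda$, and hence so is (1). Moreover (1) depends on $\lambda$ only for moves between different regions. Under each $Q_j$, the stationary probability of proposing such a move tends to zero as $d\to\infty$, and step lengths have bounded fourth moments. So $\bar\xi_{ij}$ has a Lipschitz constant $\delta_d$ on $\mathcal Y$, with $\delta_d\to0$.

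Let $\varrho$ be the diameter of the set of limit points of $\lambda_n$. By (17), the limit points of each $\Delta^{(i)}_j(n)$ lie in an interval of length $\delta_d\varrho$. Then (2) gives $\varrho\le C\delta_d\varrho$, so $\varrho=0$ for large $d$. The limit solves $\lambda_j^{(i)}=\bar\xi_{ij}(\lambda)/\sum_k\bar\xi_{ik}(\lambda)$, and the same contraction bound shows that this equation has only one solution in $\mathcal Y$.

Finally take $g=f$ in (16). Applying (16) once more, to $P_\lambda\hat f_\lambda^2-(P_\lambda\hat f_\lambda)^2$, shows that the average conditional variance of the martingale increments tends to $\sigma^2_{\lambda^*}(f)$. The martingale central limit theorem gives the stated limit. By (5) and (15),

$$\sigma^2_{\lambda^*}(f)\ge2d^2\Big(B_0+c_0\sum_i\sum_{j\ne i}\gamma_{ij}\Big)-O(d),$$

and Theorem 3.3(a) completes the proof. $\square$

*Proof of Theorem 3.5.* For (a), pass to a subsequence along which all scales converge. If two neighboring scales have different limits, then some $\kappa_i$ is exponentially small by (3) and (6), and $\sigma^2/d^2\to\infty$. Otherwise the scales share a limit $\ell$. The first term of (5) is then asymptotic to the variance of ordinary random walk Metropolis with scale $\ell$, by (5) with $m=1$.

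For (b), put $\delta=V/m$, so that $\sqrt d\,\delta\to\infty$. Suppose first that $\delta>d^{-1/3}$ along a subsequence, which forces $\theta=\infty$. Then $\kappa_i\le C\exp(-cd^{1/3})$ by (3) and (6). Some $b_i$ lies in $[V/3,2V/3]$, where $|F|\ge c$, so $\sigma^2/\sigma^2_*\to\infty$ along that subsequence.

Now let $\delta\le d^{-1/3}$. With $\Lambda=\log(\rho_{i+1}/\rho_i)$ we have

$$\min(\rho_i,\rho_{i+1}e^{-w})=\sqrt{\rho_i\rho_{i+1}}\;e^{-w/2}e^{-|\Lambda-w|/2}.$$

The function $\sqrt{\rho_i\rho_{i+1}}$ has mass $(\cosh\delta)^{-d/2}\sim e^{-d\delta^2/4}$. After normalization it is the density of $r=\bar\ell\sqrt{Y/d}$, where $Y\sim\chi_d^2$ and $2\bar\ell^{-2}=\ell_i^{-2}+\ell_{i+1}^{-2}$. In terms of $Y$,

$$\Lambda=Y\tanh\delta-d\,\delta.$$

This has mean $O(d\delta^3)=O(1)$ and standard deviation asymptotic to $\sqrt{2d}\,\delta\to\infty$. By the local limit theorem for $\chi^2_d$, the density of $\Lambda$ multiplied by $\sqrt{2d}\,\delta$ is bounded and tends pointwise to $\varphi(0)$. At any fixed value of $\Lambda$ we have $re^{-b_i}\to s_*$, and the joint law of $(\Lambda,re^{-b_i})$ does not depend on $i$. Furthermore,

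$$\int_{\mathbf R}e^{-|y-w|/2}\,\mathrm dy=4,\qquad\int_0^\infty we^{-w/2}\eta_s(w)\,\mathrm dw=s\,\varphi(s/2).$$

Dominated convergence in (6), taken over $[1/M,M]$, now gives uniformly in $i$

$$\kappa_i\sim\sqrt8\,s_*\varphi(0)\varphi(s_*/2)\,\frac{p(b_i)}{d^{3/2}\delta}\,e^{-d\delta^2/4}.$$

Finally, $\delta\sum_iF(b_i)^2/p(b_i)\to\int F^2/p$, and $D_\lambda\to D(s_*)$ uniformly. Substitution in (5) gives

$$\sigma^2/\sigma_*^2\sim1+\beta\,d^{-1/2}e^{d\delta^2/4},\tag{18}$$

which proves (b). $\square$

## 4 Examples

### 4.1 Student Targets

Restrict a Student distribution with $\nu$ degrees of freedom and scale $\tau$ to $0\le u\le V$. With $y=e^{2u}/\tau^2$,

$$(\log p)'(u)=\frac{\nu d(1-y)}{\nu+d\,y}=\frac{\nu(1-y)}{y}+O(1/d).$$

So (A1) and the condition on $p$ in (A3) hold. By choosing $\tau$ and $V$, the discarded mass can be made arbitrarily small, uniformly in $d$.

Take two proposals with $\ell_2=2\ell_1$, chosen so that their exact boundary lies inside the annulus. That boundary solves $D(s_1)=D(2s_1)$, so $s_1\approx1.27$, $\alpha_{12}\approx3.4$ and $\alpha_{21}\approx0.20$. A small weight on long steps in the inner region thus produces about 17 times as many crossings as the same weight on short steps in the outer region. Theorem 3.3(b) weighs this against the costs $\gamma_{12}$ and $\gamma_{21}$.

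If the inner region alone borrows, with weight $\epsilon$, then (5) and (14) give the following behavior for $f$ as in (A3).

| Borrowed weight $\epsilon$ | Permeability | Limit of $\sigma^2_\lambda(f)/(2B_0d^2)$ |
|---|---|---|
| $o(1/d)$ | tends to zero | infinite |
| $a/d$, with $a>0$ fixed | positive finite limit | finite, greater than 1 |
| $1/d\ll\epsilon\ll1$ | tends to infinity | 1 |
| fixed and positive | tends to infinity | finite, greater than 1 |

### 4.2 Refining a Hard Partition

For $d=1000$ and $V=2$, the threshold in Theorem 3.5 is about 17 shells. The right side of (18) is about 1.1 for 25 shells, 1.6 for 17 shells and 390 for 10 shells. These are values of the asymptotic formula, not simulation results.

## 5 Conclusions and Further Work

For the targets studied here, the mixture in RAPT has a purpose beyond insuring against misplaced boundaries. With a fixed exact partition, it is what allows the chain to cross between regions in polynomial time. A weight of order $d^{-1/2}$ gives the best balance between crossing boundaries and moving inside regions. Rule (2) does not find this balance, because crossings contribute almost nothing to the average squared jump.

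Our proofs use compact support, and they use spherical symmetry to make the radius a Markov chain. They do not cover the covariance adaptation of Dual RAPT. It would be interesting to know whether a similar expansion holds for hierarchical models with several scale parameters, where each boundary is a surface and the chain can choose where to cross it.

## References

Andrieu, C., and Moulines, E. (2006), "On the ergodicity properties of some adaptive MCMC algorithms," *Ann. Appl. Probab.*, 16, 1462–1505.

Atkinson, K., and Han, W. (2012), *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*, Berlin: Springer.

Bai, Y., Craiu, R. V., and Di Narzo, A. F. (2011), "Divide and conquer: a mixture-based approach to regional adaptation for MCMC," *J. Comput. Graph. Statist.*, 20, 63–79.

Bédard, M. (2017), "Hierarchical models: local proposal variances for RWM-within-Gibbs and MALA-within-Gibbs," *Comput. Statist. Data Anal.*, 109, 231–246.

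Craiu, R. V., Rosenthal, J., and Yang, C. (2009), "Learn from thy neighbor: parallel-chain and regional adaptive MCMC," *J. Amer. Statist. Assoc.*, 104, 1454–1466.

Doyle, P. G., and Snell, J. L. (1984), *Random Walks and Electric Networks*, Washington: Mathematical Association of America.

Erhard, D., Franco, T., and da Silva, D. S. (2021), "The slow bond random walk and the snapping out Brownian motion," *Ann. Appl. Probab.*, 31, 99–127.

Erhard, D., Franco, T., Pimenta, E., and Schmid, D. (2026), "A functional CLT for a random walk in the presence of a semipermeable membrane," arXiv:2612.21324.

Jourdain, B., Lelièvre, T., and Miasojedow, B. (2014), "Optimal scaling for the transient phase of Metropolis Hastings algorithms: the longtime behavior," *Bernoulli*, 20, 1930–1978.

Kamatani, K. (2020), "Random walk Metropolis algorithm in high dimension with non-Gaussian target distributions," *Stochastic Process. Appl.*, 130, 297–327.

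Kipnis, C., and Varadhan, S. R. S. (1986), "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, 104, 1–19.

Lejay, A. (2016), "The snapping out Brownian motion," *Ann. Appl. Probab.*, 26, 1727–1742.

Livingstone, S. (2021), "Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance," *Mathematics*, 9, 341.

Maire, F., and Vandekerkhove, P. (2022), "Markov kernels local aggregation for noise vanishing distribution sampling," arXiv:1806.09000.

Roberts, G. O., Gelman, A., and Gilks, W. R. (1997), "Weak convergence and optimal scaling of random walk Metropolis algorithms," *Ann. Appl. Probab.*, 7, 110–120.

Roberts, G. O., and Rosenthal, J. S. (2009), "Examples of adaptive MCMC," *J. Comput. Graph. Statist.*, 18, 349–367.

Sherlock, C., and Roberts, G. O. (2009), "Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets," *Bernoulli*, 15, 774–798.
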